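# Beyond Thresholding: Tight Schatten Norm Bounds for Sparse Covariance Matrix Estimation in the Local Differential Privacy Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard locally private estimator of a sparse covariance matrix perturbs the empirical covariance matrix and thresholds it. We ask what the best use of the perturbed matrix is, and in which norms it is all that one needs. For data in the unit ball and every $1\le q<4$, we show that the private minimax risk in the squared Schatten-$q$ norm is $\Theta\big((\frac{s\log p}{n\epsilon^2})^{1-1/q}\big)$, for $n$ users, dimension $p$ and row sparsity $s$. In particular, the squared Frobenius risk is $\Theta\big(\sqrt{s\log p/(n\epsilon^2)}\big)$, which thresholding misses by a factor of about $\sqrt s$. The perturbed matrix attains the private minimax risk at all sparsity levels, up to logarithmic factors, if and only if $q\le4$. Our bounds also show that a previously stated $\Omega(\frac{s^2\log p}{n\epsilon^2})$ lower bound in the squared spectral norm fails for large $s$. The main tool is a **Sparse Sketching Lemma** for matrices of bounded nuclear norm.

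*Keywords:* Local Differential Privacy, Covariance Matrix Estimation, Schatten Norms

## 1. Introduction

Covariance matrices of sensitive high dimensional data are often estimated under two requirements. The first is sparsity: each variable is correlated with at most $s$ others. The second is Local Differential Privacy (LDP): each user randomizes her record before the server sees it.

The standard method for this setting is due to Wang and Xu [2]. Each user holds a vector $X_i$ with $\|X_i\|_2\le1$ and adds Gaussian noise to $X_iX_i^T$. The server averages the reports into a perturbed empirical covariance matrix $Y$ and sets its small entries to zero. The squared spectral error is $\tilde O(\frac{s^2}{n\epsilon^2})$, and a matching lower bound for all non-interactive protocols is stated in [1].

Thresholding treats one entry at a time. However, the assumption $\|X_i\|_2\le 1$, which is made in order to calibrate the noise, also ties the entries together, because it bounds the trace of the covariance matrix. This leads to the following question.

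**How accurately can a sparse covariance matrix be recovered from the perturbed empirical covariance matrix, and in which norms is this as good as anything that local privacy allows?**

We study the question for the Schatten-$q$ norms, which run from the nuclear norm ($q=1$) through the Frobenius norm ($q=2$) to the spectral norm ($q=\infty$). Our contributions are as follows.

1. For $1\le q<4$, both the non-interactive and the sequential private minimax risks are $\Theta\big((\frac{s\log p}{n\epsilon^2})^{1-1/q}\big)$, with no logarithmic gap. For $q\le 4$, this rate is attained from $Y$ up to logarithmic factors (Theorem 2). The same estimator has squared spectral error $O\big((\frac{s\log p}{n\epsilon^2})^{3/4}\big)$, which contradicts the lower bound of [1] when $s\gg(n\epsilon^2/\log p)^{1/5}$.

2. The exponent $4$ is exact. For $q>4$ and $s$ up to about $(n\epsilon^2)^{1/5}$, we find the best rate attainable from $Y$, up to logarithmic factors (Theorem 3). We then show that, for every $q>4$, another LDP protocol can beat all estimators based on $Y$ by a polynomial factor (Theorem 4).

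3. The upper bounds come from a general tool, the **Sparse Sketching Lemma**. It yields a bound on every singular value of the error, for any sparse matrix of bounded nuclear norm observed in sub-Gaussian noise (Theorem 1).

These results are statistical. Our estimator uses exhaustive search.

## 2. Related Work

Without privacy, thresholding [4] is minimax optimal for row-sparse covariance matrices [5]. Row-sparse matrices in Gaussian noise are treated in [6]. These papers impose no trace bound, and their squared Frobenius rates grow linearly in $p$. Rates that are linear in $s$ are known when the leading eigenvectors are sparse [7, 8]. A row-sparse matrix need not have any sparse eigenvector, so those results do not apply here.

In the local model, the closest papers are [1, 2]. The recent papers [9, 10] study sparse covariance estimation in the central model, with sub-Gaussian data and spectral error.

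For dense matrices, a trace bound is known to help. Schatten norm rates for density matrices are given in [11], and private estimators that exploit such constraints appear in [12, 13]. At noise level $\sigma$, the dense rate has the form $(\sigma\sqrt p)^{1-1/q}$. We show that row sparsity replaces $p$ by $s\log p$ in this formula for $q<4$, and that it does not do so for $q>4$.

Several of our ingredients are known. The pure LDP randomizer is a Gaussian version of the $\ell_2$ mechanism of [3]. Encoding angles by random hyperplanes comes from [14, 15], and random projections are a standard tool for matrices of small factorization norm [16]. What we add is an allocation of sketch lengths according to the sparsity pattern, together with the use of the sketches as tests. The lower bound in Theorem 2 follows the heavy hitters argument of [17]. Theorem 3 uses the two-directional method of [5], on which [1] is also based. Theorem 4 uses entrywise sampling as in [18].

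## 3. Preliminaries

**Notation.** We write $\mu_k(A)$ for the $k$-th largest singular value of $A$, and $\|A\|_{S_q}=(\sum_k\mu_k(A)^q)^{1/q}$. The Frobenius and spectral norms are $\|A\|_F$ and $\|A\|_{op}$. The entrywise norms are $|A|_1$ and $|A|_\infty$, and $\circ$ is the entrywise product. We put $N=n\epsilon^2$ and $L=\log p$. The constants $c,C>0$ may change from line to line, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(p/\delta)$.

We work in the high dimensional regime of [1]. Throughout, $\epsilon\in(0,1]$, $s\ge1$, $sL\le N$ and $p\ge n^\beta$ for a fixed $\beta>1$, and $p$ exceeds a constant depending on $\beta$.

### 3.1. Private Minimax Risk

Let $\mathcal K(s)$ be the set of symmetric $p\times p$ matrices with $\|\Sigma\|_{S_1}\le1$ and at most $s$ nonzero off-diagonal entries in each row. Let $\mathcal K_+(s)$ consist of its positive semidefinite members.

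Let $\mathcal P(s)$ be the class of zero-mean distributions on the unit ball of $\mathbb R^p$ with covariance in $\mathcal K_+(s)$. Every $\Sigma\in\mathcal K_+(s)$ occurs: draw a unit eigenvector with probability equal to its eigenvalue, give it a random sign, and put the remaining mass at $0$.

A channel $Q$ is $\epsilon$-LDP if $Q(S|x)\le e^\epsilon Q(S|x')$ for all events $S$ and inputs $x,x'$. The users hold i.i.d. samples, and each sends one message through such a channel. In a sequential protocol the channel may depend on earlier messages. In a non-interactive protocol it may not. We denote the risk
$$\inf_{Q,\hat\Sigma}\ \sup_{P\in\mathcal P(s)}\mathbb E\|\hat\Sigma-\Sigma\|_{S_q}^2$$
by $\mathcal M_q^{Int}$ and $\mathcal M_q^{Nint}$ in the two cases.

### 3.2. The Perturbed Empirical Covariance Matrix

Let $W$ be a symmetric matrix with independent $\mathcal N(0,1)$ entries on and above the diagonal. Averaging the reports of the $(\epsilon,\delta)$-LDP Gaussian mechanism gives
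$$Y=\frac1n\sum_{i=1}^nX_iX_i^T+\sigma_YW,\qquad \sigma_Y=2\sqrt{\frac{\log(1.25/\delta)}{N}}.$$
We assume $\delta\le1/10$, so that $\sigma_Y\sqrt n\ge3$. Let $\mathcal M^Y_q$ be the minimax risk over $\mathcal P(s)$ among estimators that see only $Y$.

**Definition 1.** A random symmetric matrix $V$ is a *$\sigma$-observation* of $\Sigma$ if, for every symmetric $T$ and every $x\ge0$,
$$\mathbb P\{|\langle V-\Sigma,T\rangle|>x\sigma\|T\|_F\}\le2e^{-x^2/2}.$$

Since $|X_i^TTX_i|\le\|T\|_F$, Hoeffding's lemma shows that $Y$ is a $2\sigma_Y$-observation of $\Sigma$. Pure LDP gives a similar guarantee.

**Lemma 1.** *Let $A(x)$ be a symmetric matrix with $\|A(x)\|_F\le1$ for all $x$. There is a non-interactive $\epsilon$-LDP protocol whose output is a $(C/\sqrt N)$-observation of $\mathbb EA(X)$.*

*Proof.* Let $\kappa=\tanh(\epsilon/2)$. Each user draws a standard Gaussian element $\Gamma$ of the Euclidean space of symmetric matrices. She sends $\Gamma$ together with a sign $b$ of conditional mean $\kappa\|A(X)\|_F\,\mathrm{sgn}\langle\Gamma,A(X)\rangle$. The likelihood ratios are at most $\frac{1+\kappa}{1-\kappa}=e^\epsilon$.

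We have $\mathbb E[b\Gamma|X]=\kappa\sqrt{2/\pi}\,A(X)$, so the average of $\kappa^{-1}\sqrt{\pi/2}\,b\Gamma$ is unbiased. Finally, $|\langle b\Gamma,T\rangle|=|\langle\Gamma,T\rangle|$, so each summand is sub-Gaussian with parameter $C\|T\|_F/\epsilon$. □

### 3.3. Known Inequalities

We use the following facts.

* **Contraction** [3, Theorem 1]. The outputs of an $\epsilon$-LDP channel under input laws $P,P'$ have KL-divergence at most $4(e^\epsilon-1)^2\|P-P'\|_{TV}^2$. By the chain rule, sequential transcripts have KL-divergence at most $12N\|P-P'\|_{TV}^2$.
* **Seginer's theorem** [19]. If $M$ has i.i.d. centered entries, then $\mathbb E\|M\|_{op}$ is at most $C$ times the expected largest Euclidean norm of a row or column.
* **Matrix Bernstein** [20]. Let $S_i$ be independent centered symmetric $p\times p$ matrices with $\|S_i\|_{op}\le R$ and $\|\sum\mathbb ES_i^2\|_{op}\le\nu$. Then $\|\sum S_i\|_{op}\le C(\sqrt{\nu L}+RL)$ with probability at least $1-p^{-10}$.
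* **Pinching.** If $\Delta_1,\dots,\Delta_K$ are disjoint diagonal blocks of $\Delta$, then
$$\|\Delta\|_{S_q}\ge\Big(\sum_j\|\Delta_j\|_{op}^q\Big)^{1/q}\ge K^{1/q-1}\sum_j\|\Delta_j\|_{op}.\tag{1}$$

## 4. Sparse Sketching Lemma

We first show that a matrix of small nuclear norm has a short description which is accurate on any prescribed sparse pattern and never overestimates an entry. The pattern is not part of the description.

**Lemma 2 (Sparse Sketching Lemma).** *For each integer $D\ge1$, there is a set $\mathcal T_D$ of at most $e^{CDL}$ symmetric matrices with the following property. Let $Z$ be symmetric with $\|Z\|_{S_1}\le1$, and let $G\subseteq[p]^2$ be symmetric with at most $d\ge1$ elements in each row. Then some $T\in\mathcal T_D$ satisfies*
$$|T_{ij}|\le|Z_{ij}|\ \text{ for all }i,j,\qquad\sum_{(i,j)\in G}(Z_{ij}-T_{ij})^2\le\frac{Cd}D.$$

*Proof.* The spectral decomposition gives vectors $u_i,v_i$ such that $Z_{ij}=\langle u_i,v_j\rangle$, $\|u_i\|_2=\|v_i\|_2=a_i$ and $\sum_ia_i^2\le1$. Put
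$$c_i=a_i\Big(\sum_{j:(i,j)\in G}a_j^2\Big)^{1/2},\qquad t_i=\big\lfloor Dc_i/\sqrt d\big\rfloor.$$
By Cauchy–Schwarz, $\sum_ic_i\le\sqrt d$, and hence $\sum_it_i\le D$. Call $i$ active if $t_i\ge1$. An active index has $a_i\ge c_i\ge1/D$.

*Encoding.* Let $g_1,g_2,\dots$ be vectors, to be chosen below. We record $(t_i)_{i\le p}$. For each active $i$ we also record:

* the number $\tilde a_i$ obtained by rounding $a_i$ up to a multiple of $D^{-2}$, so that $a_i\le\tilde a_i\le(1+1/t_i)a_i$;
* the signs of $\langle g_\ell,u_i\rangle$ and $\langle g_\ell,v_i\rangle$ for $\ell\le t_i\lceil L\rceil$.

There are at most $(p+1)^D\,D^{2\min\{p,D\}}\,4^{D\lceil L\rceil}$ possible records. This is at most $e^{CDL}$, since $\min\{p,D\}\log D\le DL$.

*Decoding.* For active $i,j$, let $t=\min\{t_i,t_j\}$. Let $\phi_{ij}$ be the fraction of disagreements among the first $t\lceil L\rceil$ signs of $u_i$ and $v_j$. If the $g_\ell$ are independent standard Gaussian vectors, then $\mathbb E\phi_{ij}$ is the angle between $u_i$ and $v_j$ divided by $\pi$. By Hoeffding's inequality, $\phi_{ij}$ deviates from its mean by more than $\sqrt{2/t}$ with probability at most $2p^{-4}$. We can therefore fix the $g_\ell$ so that no pair deviates by more than this.

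Then $\tilde Z_{ij}=\tilde a_i\tilde a_j\cos(\pi\phi_{ij})$ satisfies
$$|\tilde Z_{ij}-Z_{ij}|\le\Big(\frac3t+\pi\sqrt{\frac2t}\Big)a_ia_j\le e_{ij}:=\frac{8\tilde a_i\tilde a_j}{\sqrt t}.$$
Set $T_{ij}=\mathrm{sgn}(\tilde Z_{ij})(|\tilde Z_{ij}|-e_{ij})_+$ for active pairs, and $T_{ij}=0$ otherwise. The matrix $T$ depends only on the record, and $|T_{ij}|\le|Z_{ij}|$.

*Error.* The error is at most $2e_{ij}$ for active pairs and at most $a_ia_j$ for the other pairs. In both cases,
$$(Z_{ij}-T_{ij})^2\le Ca_i^2a_j^2\Big(\frac1{t_i+1}+\frac1{t_j+1}\Big).$$
The sum over $G$ is thus at most
$$C\sum_i\frac{c_i^2}{t_i+1}\le\frac{C\sqrt d}D\sum_ic_i\le\frac{Cd}D.$$
Replacing $T$ by $(T+T^T)/2$ preserves both conclusions. □

We now use these matrices as tests. For $D\le p$, add to $\mathcal T_D$ the matrices $xx^T$, where $x$ runs over a $\frac14$-net of the unit sphere of each $D$-dimensional coordinate subspace. This adds at most $(9p)^D$ matrices.

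Given a $\sigma$-observation $V$, call a matrix $\Sigma'$ *consistent* if
$$|\langle V-\Sigma',T\rangle|\le C_0\sigma\sqrt{DL}\,\|T\|_F\qquad\text{for all }D\ge1\text{ and }T\in\mathcal T_D.\tag{2}$$
By a union bound, a large enough constant $C_0$ makes the true matrix consistent with probability at least $1-p^{-10}$.

**Theorem 1.** *Let $\lambda=\sigma\sqrt{sL}\le1$, and let $\Delta$ be the difference of two consistent matrices in $\mathcal K(s)$. Then $\|\Delta\|_F^2\le C\lambda$, and for every $k$,*
$$\mu_k(\Delta)\le C\min\big\{\sqrt s\,\lambda,\ \lambda^{3/4}k^{-1/4},\ k^{-1}\big\}.\tag{3}$$

*Proof.* The tests $xx^T$ give
$$|x^T\Delta x|\le C\sigma\sqrt{mL}\quad\text{for every unit vector }x\text{ with at most }m\text{ nonzero entries}.\tag{4}$$
Taking $m=2$ shows that $|\Delta|_\infty\le C\sigma\sqrt L$. Each row of $\Delta$ has at most $3s$ nonzero entries, which gives the first bound in (3). The third follows from $\|\Delta\|_{S_1}\le2$.

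Let $Z$ be symmetric with $\|Z\|_{S_1}\le1$. Apply Lemma 2 with $G$ equal to the support of $\Delta$, and write $Z=T+(Z-T)$. We bound $\langle\Delta,T\rangle$ by (2) and $\|T\|_F\le\|Z\|_F$. We bound $\langle\Delta,Z-T\rangle$ by Cauchy–Schwarz on $G$. This gives
$$\langle\Delta,Z\rangle\le C\lambda\sqrt{D/s}\,\|Z\|_F+C\sqrt{s/D}\,\|\Delta\|_F.\tag{5}$$
By rounding, (5) holds for every real $D\ge1$.

First take $Z=\Delta/2$ and $D=s/\lambda$. We get $\|\Delta\|_F^2\le C\sqrt\lambda\,\|\Delta\|_F$, which is the Frobenius bound.

Next let $w_1,\dots,w_k$ be orthonormal eigenvectors for the $k$ eigenvalues of largest modulus. Take $Z=\frac1k\sum_{l\le k}\pm w_lw_l^T$, with the signs of these eigenvalues. Then $\langle\Delta,Z\rangle\ge\mu_k(\Delta)$ and $\|Z\|_F=k^{-1/2}$. For $D=s\sqrt{k/\lambda}$, both terms in (5) are at most $C\lambda^{3/4}k^{-1/4}$. □

**Corollary 1.** *Under the conditions of Theorem 1,*
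$$\|\Delta\|_{S_q}\le C_q\,\lambda^{1-1/q}\times\begin{cases}1,&1\le q<4,\\ \log^{1/4}(e/\lambda),&q=4,\\ \min\{s,\lambda^{-1/2}\}^{1/2-2/q},&4<q\le\infty.\end{cases}$$

*Proof.* For $q\le2$, interpolate between $\|\Delta\|_{S_1}\le2$ and $\|\Delta\|_F^2\le C\lambda$. For $q=\infty$, use (3) with $k=1$.

For $2<q<\infty$, sum the $q$-th powers in (3). The indices $k>1/\lambda$ contribute $O(\lambda^{q-1})$. The remaining indices contribute at most $C_q\lambda^{3q/4}\sum_{k\le1/\lambda}k^{-q/4}$. This proves the claim unless $q>4$ and $s^2\lambda<1$. In that case, use the first bound in (3) for $k\le1/(s^2\lambda)$ and the second bound for larger $k$. The sum is then $O(s^{q/2-2}\lambda^{q-1})$. □

## 5. Tight Bounds of Private Sparse Covariance Estimation

### 5.1. The Minimax Rate for $q\le4$

**Theorem 2.** *For every $1\le q<4$,*
$$c_\beta\Big(\frac{s\log p}{n\epsilon^2}\Big)^{1-1/q}\le\mathcal M_q^{Int}\le\mathcal M_q^{Nint}\le C_q\Big(\frac{s\log p}{n\epsilon^2}\Big)^{1-1/q}.$$
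*The same holds for $q=4$, with an extra factor $\sqrt{\log(eN)}$ on the right. In both cases, $\mathcal M_q^Y$ is at most the right-hand side times $\log(1/\delta)$.*

*Proof.* *Upper bounds.* Use either $Y$ or the output of Lemma 1 with $A(x)=xx^T$. Return a consistent matrix in $\mathcal K_+(s')$ for the smallest possible $s'$, or $0$ if there is none. This does not require knowing $s$.

With probability at least $1-p^{-10}$, the true matrix is consistent, so $s'\le s$ and Corollary 1 applies. The error never exceeds $2$. This covers the remaining event, as well as the case $\lambda>1$.

*Lower bound.* Let $K=\lceil C_1\sqrt{N/(sL)}\rceil$, where $C_1$ depends only on $\beta$. Take $K$ disjoint blocks of coordinates. Each block consists of $s$ groups of $w=\lfloor p/(Ks)\rfloor$ coordinates. Since $Ks\le(C_1+1)N$, we have $w\ge p^{(1-1/\beta)/2}$ for large $p$.

A greedy choice gives a code $\mathcal C\subseteq[w]^s$ with Hamming distances greater than $s/2$ and
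$$\log|\mathcal C|\ge\frac s2\log\frac w4\ge\frac{1-1/\beta}{8}\,sL.$$
A codeword $z$ selects one coordinate from each group of block $j$. Let $u_{j,z}$ be the normalized indicator vector of these coordinates. For distinct codewords, $\langle u_{j,z},u_{j,z'}\rangle\le\frac12$, and so $\|u_{j,z}u_{j,z}^T-u_{j,z'}u_{j,z'}^T\|_{op}\ge\frac12$.

Draw $z_1,\dots,z_K$ independently and uniformly from $\mathcal C$. Each user holds $\pm u_{j,z_j}$, with a uniform sign and a uniform $j\in[K]$. The covariance is $\frac1K\sum_ju_{j,z_j}u_{j,z_j}^T\in\mathcal K_+(s)$.

Changing one $z_j$ changes the law of a sample by $1/K$ in total variation. By contraction, the transcripts then have KL-divergence at most $12N/K^2\le\frac14\log|\mathcal C|$, provided that $C_1$ is large. Apply Fano's inequality conditionally on the other codewords. It shows that block $j$ has spectral error at least $1/(4K)$ with probability at least $\frac12$. By (1), $\mathbb E\|\hat\Sigma-\Sigma\|_{S_q}\ge\frac18K^{1/q-1}$. Jensen's inequality completes the proof. □

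**Remark 1.** Thresholding does not attain this rate. Suppose that $s\sigma_Y\le1$, and let $\Sigma$ have $\lfloor1/(s\sigma_Y)\rfloor$ diagonal blocks of size $s$ whose entries all equal $\sigma_Y$. Any rule that either keeps or zeroes each entry of $Y$ has error at least $\min\{\sigma_Y,|Y_{ij}-\Sigma_{ij}|\}$ on each of these entries. Its squared Frobenius risk is therefore $\Omega(s\sigma_Y)$, whereas ours is $O(\sqrt{s\log p}\,\sigma_Y)$.

The case $q=\infty$ of Corollary 1 gives the following bound for the same protocol.

**Corollary 2.** $\displaystyle\mathcal M^{Nint}_\infty\le C\min\Big\{\frac{s^2\log p}{n\epsilon^2},\Big(\frac{s\log p}{n\epsilon^2}\Big)^{3/4}\Big\}.$

**Remark 2.** The class in [1] consists of $\rho$-sub-Gaussian laws that may have $\|X\|_2>1$ with probability $e^{-\Omega(p)}$. For fixed $\rho$, Corollary 2 extends to this class. Indeed, replacing such samples by $0$ causes a bias of nuclear norm at most $C\rho pe^{-\Omega(p)}\le N^{-1/2}$. In particular $\mathrm{tr}\,\Sigma\le2$, and Theorem 1 applies to $\Sigma/2$.

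Theorem 4 of [1] asserts a lower bound of $\Omega(s^2L/N)$ for all $s\le c\sqrt{N/L}$. It therefore fails when $s\gg(N/L)^{1/5}$. In its proof, equation (10) treats the $\chi^2$-divergence as multiplicative over products, although it is $1+\chi^2$ that is multiplicative. Also, Lemma 7 there omits the scale factor $c\le1/(10p)$ of the construction.

### 5.2. The Limit of the Perturbed Matrix for $q>4$

We next show that the extra factor in Corollary 1 is necessary. Both bounds below match that corollary up to a power of $\log p$.

**Theorem 3.** *There are constants $c,s_0>0$ such that the following hold for $s\ge s_0$ and $4\le q\le\infty$.*

*(i) If $s^{5/2}\sigma_Y\le c$, then $\mathcal M_q^Y\ge c\,(s\sigma_Y^2)^{1-1/q}s^{1-4/q}$.*

*(ii) If $s\sigma_Y^2\le c$, then the minimax squared $S_q$ risk over the larger class $\mathcal K(s)$, given $\Sigma+\sigma_YW$, is at least*
$$c\,(s\sigma_Y^2)^{1-1/q}\min\{s,(s\sigma_Y^2)^{-1/4}\}^{1-4/q}.$$

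*Proof.* *One block.* Let $d=\lfloor s/3\rfloor$ and $\tau=\sigma_Y/10$. Let $h\le d$ be an integer that exceeds a large constant. Let $M$ be an $h^2\times dh$ matrix with i.i.d. Bernoulli$(1/h)$ entries. Let $v\in\{\pm1\}^{dh}$ be uniform, and put $M_v=M\,\mathrm{diag}(v)$.

Call $M$ good if all its row and column sums are at most $2d$ and $\|M-\mathbb EM\|_{op}\le C_2\sqrt d$. By Chernoff's bound, the first condition fails with probability at most $2d^2e^{-d/3}$. Seginer's theorem then gives $\mathbb E\|M-\mathbb EM\|_{op}\le C\sqrt d$. Hence $M$ is good with probability at least $0.99$ when $s_0$ and $C_2$ are large.

Let $J$ be the $h^2\times h^2$ all-ones matrix. Let $J'$ be block diagonal with $h$ all-ones blocks of size $h$, so that $J\preceq hJ'$. For good $M$,
$$M_vM_v^T=MM^T\preceq2C_2^2dI+\frac{2d}hJ\preceq F:=2C_2^2dI+2dJ'.$$
In parts (i) and (ii), respectively, we use the blocks
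$$\tau\begin{pmatrix}F/\sqrt h&M_v\\M_v^T&\sqrt h\,I\end{pmatrix}\qquad\text{and}\qquad\tau\begin{pmatrix}0&M_v\\M_v^T&0\end{pmatrix}.$$
Both have at most $3d\le s$ nonzero off-diagonal entries in each row.

In (i), take $h=d$. The block is positive semidefinite by the Schur complement criterion, and its trace is at most $C\tau dh^{3/2}=C\tau h^2\sqrt d$. In (ii), take $h=\min\{d,\lfloor c'(s\sigma_Y^2)^{-1/4}\rfloor\}$ for a small constant $c'$. The nuclear norm of the block is at most $2\tau h\|M\|_F\le C\tau h^2\sqrt d$.

*The prior.* Place $K=\lfloor1/(C\tau h^2\sqrt d)\rfloor\ge1$ independent blocks on the diagonal, each conditioned on being good. They occupy at most $C\sqrt s/\sigma_Y\le CN\le p$ coordinates. The resulting matrix $\Sigma$ lies in the required class.

*Testing the signs.* Suppose first that we observe $\Sigma+\sigma_YW$. Given an estimator, guess $v_b$ to be the sign of the sum of column $b$ of the estimate of $\tau M_v$. Call the column *missed* if the guess is wrong and column $M_b$ has sum at least $h/2$.

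Remove the conditioning in the block containing $b$. This changes probabilities by at most $0.01$. The only observation that depends on $(v_b,M_b)$ is now $\tau v_bM_b+\mathcal N(0,\sigma_Y^2I)$. Let $M_b'$ be an independent copy of $M_b$. For either value of $v_b$, the $\chi^2$-divergence of this observation from pure noise is
$$\mathbb E\,e^{\langle M_b,M_b'\rangle/100}-1=\Big(1+\frac{e^{1/100}-1}{h^2}\Big)^{h^2}-1\le0.0102.$$
The two laws are therefore within total variation $0.102$, and the guess is wrong with probability at least $0.449$. The column sum is below $h/2$ with probability at most $e^{-h/8}$. Restoring the conditioning, each column is missed with probability at least $0.43$.

In (i), the observation is $Y$. By convexity, its KL-divergence from $\Sigma+\sigma_YW$ is at most
$$\frac{\mathbb E\|\frac1n\sum_iX_iX_i^T-\Sigma\|_F^2}{2\sigma_Y^2}\le\frac1{2n\sigma_Y^2}\le\frac1{18}.$$
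By Pinsker's inequality, the total variation distance is at most $\frac16$. In both parts, each column is thus missed with probability at least $\frac14$.

*The loss.* Suppose that a fraction $\phi$ of the columns in a block are missed. Apply the error matrix to the unit vector with entries $1/h$ on the first $h^2$ coordinates of the block. Each missed column gives a coordinate of modulus at least $\tau/2$. The spectral error of the block is therefore at least $\frac\tau2\sqrt{\phi dh}\ge\frac\tau2\phi\sqrt{dh}$. By (1),
$$\mathbb E\|\hat\Sigma-\Sigma\|_{S_q}\ge\frac\tau8\sqrt{dh}\,K^{1/q}\ge c(\sigma_Y\sqrt s)^{1-1/q}h^{1/2-2/q}.$$
Squaring proves both parts. □

In particular, in the spectral norm and up to logarithmic factors, the thresholding rate $s^2\sigma_Y^2$ is the best attainable from $Y$ exactly when $s\lesssim N^{1/5}$.

### 5.3. A Better Protocol for $q>4$

It remains to show that the loss in Theorem 3 is not all forced by privacy. A user who reports only a random subset of her small entries can report them with less noise, and this turns out to be enough.

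**Theorem 4.** *Fix $\epsilon\in(0,1]$ and $4<q\le\infty$. Let $p=n^2$, $\delta=n^{-2}$ and $s=\lfloor(c/\sigma_Y)^{2/5}\rfloor=\tilde\Theta(n^{1/5})$, with $c$ as in Theorem 3. Then, as $n\to\infty$,*
$$\mathcal M_q^Y\big/\mathcal M_q^{Int}\ge\tilde\Omega\big(n^{(1-4/q)/25}\big).$$
*The protocol uses shared randomness and no other interaction.*

*Proof.* Theorem 3(i) gives $\mathcal M_q^Y=\Omega(s^{-3})$. Put $\gamma=s^{-1/5}$ and $t=\sqrt{L/N}=\tilde\Theta(s^{-5/2})$. For large $n$, we have $\gamma s\ge L$ and $tL\le\sqrt\gamma$. All the events below hold with probability $1-O(p^{-5})$, and their failure has a negligible effect on the risk.

*The reports.* Let $R$ be a public symmetric matrix with independent Bernoulli$(\gamma)$ entries on and above the diagonal. Write $XX^T=A^>+A^\le$, where $A^>$ keeps the entries of modulus greater than $\sqrt\gamma$. Then $B=\mathbb EA^>$ satisfies $|B|_1\le\gamma^{-1/2}$. Three equal groups of users apply Lemma 1.

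1. The first group reports $XX^T$. Consistency below refers to this observation. The server picks a consistent $\Sigma_0\in\mathcal K_+(s)$, so that $|\Sigma-\Sigma_0|_\infty\le Ct$.

2. The second group reports $A^>$. Soft thresholding at level $Ct$ gives $B_0$ with $|(B-B_0)_{ij}|\le\min\{|B_{ij}|,Ct\}$.

3. The third group reports $(A^\le\circ R)/\sqrt{C\gamma L}$, replaced by $0$ if its Frobenius norm exceeds $1$.

For fixed $X$, the quantity $\|A^\le\circ R\|_F^2$ is a sum of independent terms in $[0,2\gamma]$ with total mean at most $\gamma$. A replacement thus has probability at most $p^{-10}$. By Markov's inequality, its probability given $R$ is at most $p^{-5}$, outside an event of probability $p^{-5}$.

After rescaling, the third group therefore estimates $\Sigma-B$ within $\eta=Ct\sqrt{\gamma L}$ on the support of $R$. Adding $B_0$, the server obtains a matrix $U$ with
$$|U_{ij}-\Sigma_{ij}|\le\eta+|(B-B_0)_{ij}|\qquad\text{whenever }R_{ij}=1.$$

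*The estimator.* The server returns a consistent $\Sigma'\in\mathcal K_+(s)$ that satisfies the following conditions, or $0$ if there is none:

* (a) $\sum_{i,j}R_{ij}(|\Sigma'_{ij}-U_{ij}|-\eta)_+\le C\sqrt\gamma$;
* (b) each row of $\Sigma'\circ R$ has at most $C\gamma s$ nonzero entries;
* (c) $\|\gamma^{-1}(\Sigma'-\Sigma_0)\circ R-(\Sigma'-\Sigma_0)\|_{op}\le Ct\sqrt{sL/\gamma}$.

The true matrix satisfies them, because $\Sigma_0$ and $B_0$ are independent of $R$. For (a), Bernstein's inequality gives $|(B-B_0)\circ R|_1\le2\sqrt\gamma+CtL$. Condition (b) follows from Chernoff's bound. Condition (c) follows from matrix Bernstein, with variance $Cst^2/\gamma$ and summands of norm at most $Ct/\gamma$.

*The error.* Let $\Delta=\Sigma'-\Sigma$, and let $H$ be $\gamma^{-1}$ times the soft thresholding of $\Delta\circ R$ at level $2\eta$. By (b) and (c),
$$\|\Delta-H\|_{op}\le Ct\sqrt{sL/\gamma}+Cs\eta=\tilde O(ts^{9/10}).$$
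By (a), $|H|_1\le C/\sqrt\gamma$. By (b) and $|\Delta|_\infty\le Ct$, each row $H_i$ has $\|H_i\|_1\le Cst$. Hence $\sum_i\|H_i\|_1^2\le Cst/\sqrt\gamma$.

Write a unit vector as $x=x'+x''$, where $x'$ keeps its $m$ largest coordinates in modulus. Then $\|x''\|_\infty\le m^{-1/2}$ and $x^T\Delta x=x'^T\Delta x'+(x+x')^T\Delta x''$. Using (4) for the first term, we get
$$|x^T\Delta x|\le Ct\sqrt m+2\|\Delta-H\|_{op}+C\Big(\frac{st}{m\sqrt\gamma}\Big)^{1/2}.$$
The choice $m=\lceil s^{9/5}\rceil$ yields $\|\Delta\|_{op}=\tilde O(ts^{9/10})=\tilde O(s^{-8/5})$.

Since $\Sigma'$ is consistent, Corollary 1 also gives $\|\Delta\|_{S_4}=\tilde O(s^{-3/2})$. Therefore
$$\|\Delta\|_{S_q}^2\le\|\Delta\|_{S_4}^{8/q}\|\Delta\|_{op}^{2-8/q}=\tilde O\big(s^{-3-(1-4/q)/5}\big).$$
Comparing this with $\mathcal M_q^Y=\Omega(s^{-3})$ proves the theorem. □

## 6. Conclusion and Discussion

We determined the locally private minimax risk of sparse covariance estimation in the unit ball, up to constants, in every Schatten-$q$ norm with $q<4$. We also showed that the perturbed empirical covariance matrix suffices for near-optimal estimation at all sparsity levels exactly when $q\le4$. The upper bounds come from combining sparsity with the trace bound, which thresholding ignores.

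Three questions are not settled here. First, for $q>4$ we separate $\mathcal M_q^Y$ from the private minimax risk, but we do not determine the latter. Second, for $q>4$ and $s\gg(n\epsilon^2)^{1/5}$, our matching lower bound uses matrices that are not positive semidefinite. Positivity might allow a better use of $Y$ in that range. Third, we do not know whether a polynomial time protocol can attain the rate in Theorem 2. Its hard instances contain sparse principal components, so the planted clique reductions of [21] suggest an obstacle.

## References

[1] D. Wang, J. Xu, Tight lower bound of sparse covariance matrix estimation in the local differential privacy model, Theoretical Computer Science 815 (2020).

[2] D. Wang, J. Xu, Differentially private high dimensional sparse covariance matrix estimation, arXiv:1901.06413.

[3] J. C. Duchi, M. I. Jordan, M. J. Wainwright, Minimax optimal procedures for locally private estimation, Journal of the American Statistical Association 113 (2018).

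[4] P. J. Bickel, E. Levina, Covariance regularization by thresholding, Annals of Statistics 36 (2008).

[5] T. T. Cai, H. H. Zhou, Optimal rates of convergence for sparse covariance matrix estimation, Annals of Statistics 40 (2012).

[6] O. Klopp, A. B. Tsybakov, Estimation of matrices with row sparsity, arXiv:1509.00319.

[7] T. T. Cai, Z. Ma, Y. Wu, Optimal estimation and rank detection for sparse spiked covariance matrices, arXiv:1305.3235.

[8] V. Q. Vu, J. Lei, Minimax sparse principal subspace estimation in high dimensions, arXiv:1211.0373.

[9] S. Kumar, S. Pandey, P. Sarkar, K. Tian, On the curse of dimensionality in private sparse covariance estimation and PCA, arXiv:2606.21951.

[10] Z. Zhang, Improved private sparse covariance estimation with multiscale threshold tests, arXiv:2609.22783.

[11] V. Koltchinskii, D. Xia, Optimal estimation of low rank density matrices, Journal of Machine Learning Research 16 (2015).

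[12] A. Nikolov, K. Talwar, L. Zhang, The geometry of differential privacy: the sparse and approximate cases, STOC 2013.

[13] W. Dong, Y. Liang, K. Yi, Differentially private covariance revisited, arXiv:2205.14324.

[14] M. X. Goemans, D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, Journal of the ACM 42 (1995).

[15] M. Charikar, Similarity estimation techniques from rounding algorithms, STOC 2002.

[16] N. Linial, S. Mendelson, G. Schechtman, A. Shraibman, Complexity measures of sign matrices, Combinatorica 27 (2007).

[17] R. Bassily, A. Smith, Local, private, efficient protocols for succinct histograms, STOC 2015.

[18] D. Achlioptas, F. McSherry, Fast computation of low-rank matrix approximations, Journal of the ACM 54 (2007).

[19] Y. Seginer, The expected norm of random matrices, Combinatorics, Probability and Computing 9 (2000).

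[20] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12 (2012).

[21] Q. Berthet, P. Rigollet, Complexity theoretic lower bounds for sparse principal component detection, COLT 2013.
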